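# A Dimension-Free Algorithm for Stabilizing Unknown Linear Dynamical Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to stabilize an unknown linear dynamical system (LDS) from its outputs, on a single trajectory and under adversarial disturbances. Our goal is a cost that does not depend on the hidden dimension. We consider systems that are the sum of an arbitrary $k$-dimensional system and a stable system of gain at most $\gamma$. Neither summand is known. We assume only that the system could be stabilized with closed-loop gain $\gamma$ if it were known. For $m$ inputs and $p$ outputs, we give one deterministic controller whose quadratic cost, at every horizon, is at most $\exp(\mathrm{poly}(k,\gamma,m,p))$ times that of the best input sequence in hindsight. The bound involves no state dimension, decay rate or spectral gap, and it allows marginal, complex and non-semisimple modes. Finally, we show that for deterministic controllers neither the dependence on $k$ nor the exponential form can be removed, even with one input and one output.

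## 1 Introduction

A basic task in control is to stabilize a system with unknown dynamics using only its outputs. The learner has one trajectory, and the system keeps growing while it learns. For a general LDS the resulting cost is exponential in the state dimension $d$ (Chen and Hazan, 2021). Many large systems have only a few unstable modes, and one would like to pay for those alone.

Ran-Milo, Assos and Hazan (2026) take a first step toward this goal. They show that a bounded noiseless trajectory can be *predicted* with a number of parameters that depends on a count of hard modes and not on $d$. They assume that the inputs already keep the trajectory bounded, and leave open the construction of a stabilizing controller. We construct one whose cost guarantee is independent of $d$.

Known controllers with quantitative guarantees are of three kinds. Those that identify the whole system pay for its full dimension. Those that identify only the unstable modes need state measurements or resets, and their bounds depend on spectral gaps. Those that switch among candidate models pay for the size of a finite or compact model class. None gives a uniform bound when a few unknown unstable modes are observed through an unknown stable system with arbitrarily long memory.

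We give a single controller for this setting (Theorem 7). It is told only $k$, $\gamma$ and the numbers of inputs and outputs. For every disturbance sequence and every horizon $T$ it achieves
$$\sum_{t=0}^T\big(|y_t|^2+|u_t|^2\big)\;\le\;\exp\big(\mathrm{poly}(k,\gamma,m,p)\big)\cdot\mathrm{OPT}_T ,$$
where $\mathrm{OPT}_T$ is the least cost attainable with advance knowledge of the system and the disturbances. The guarantee concerns cost. We make no claim of efficiency in time or memory.

There are two obstacles. The stable part can return an echo of any past input after any delay, so it can be neither ignored nor identified in finite time. And an unstable mode near the unit circle can stay invisible for arbitrarily long. We handle both with a predictor that looks ahead by a frequency-dependent amount. Its error is controlled by a Hilbert norm in which least squares converges at a dimension-free rate. If the output grows although the predictor is accurate, the growth exposes an unstable mode for which the look-ahead was too short, and we lengthen it.

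Finally, Section 5 gives lower bounds for deterministic controllers on scalar-input, scalar-output systems. The ratio is at least $2^k$ when $\gamma=O(k^2)$, and it is unbounded in $k$ even for a fixed $\gamma$.

## 2 Related Work

**Dimension-free prediction.** Spectral filtering (Hazan, Singh and Zhang, 2017) predicts stable systems with real spectrum without dependence on $d$. Ran-Milo et al. (2026) combine it with autoregression and finite-memory filters to allow a few arbitrary modes. Section 4.2.1 specializes our theorem to their class.

**Learning to stabilize.** Chen and Hazan (2021) control fully observed systems under adversarial noise at a start-up cost exponential in $d$. Chen, Ghai, Hazan and Megretski (2021) obtain a competitive ratio exponential in $d$ for fully observed, fully actuated systems. They ask about underactuated and partially observed ones. Hu, Wierman and Qu (2022) replace $d$ by the number of unstable modes, assuming state measurements and spectral gaps.

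The closest work is that of Zhang, Nakahira and Qu (2025), who give a dimension-free sample bound under partial observation. They use many rollouts from rest with Gaussian sensor noise, and exclude marginal modes. Their rollouts lengthen as eigenvalues approach the unit circle. They also require the stable part to satisfy a small-gain condition, so that it can be ignored. Our theorem has none of these restrictions.

**Adaptive and competitive control.** Universal controllers stabilize very large classes, without uniform bounds on the transient (Mårtensson, 1985). Worst-case guarantees are known for finite or compact model classes (Cusumano and Poolla, 1988; Ho, Le, Doyle and Yue, 2021; Kjellqvist and Rantzer, 2024). Our class is not compact, even for $k=1$. Goel and Hassibi (2021) study the competitive ratio for known dynamics.

**Borrowed techniques.** Epochs triggered by energy growth follow Chen et al. (2021). Proposition 6 uses the one-step extension argument behind $H^\infty$ filtering (Arveson, 1975; Parrott, 1978). Orthonormal bases built from all-pass filters are standard in identification (Heuberger, Van den Hof and Wahlberg, 2005). Our determinant counts are elliptical potential arguments (Abbasi-Yadkori, Pál and Szepesvári, 2011). Appendix A conditions a matrix by random perturbation, as in smoothed analysis (Sankar, Spielman and Teng, 2006).

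## 3 Problem Setup

**Notation.** A signal $v=(v_t)_{t\ge0}$ is identified with the series $\sum_t v_tz^t$, so $z$ is the unit delay and causal filtering is multiplication. We write $|\cdot|$ for the Euclidean norm and $\|v\|_{[t]}^2=\sum_{j\le t}|v_j|^2$. The spaces $H^2$ and $H^\infty$ are the Hardy spaces of the unit disc, with real and possibly matrix-valued coefficients. The norm $\|F\|_\infty$ is the supremum of the operator norm on the disc, so $\|Fv\|_{[t]}\le\|F\|_\infty\|v\|_{[t]}$.

**Linear dynamical system.** The system is
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+w'_t,$$
with $x_t\in\mathbb R^d$, $u_t\in\mathbb R^m$ and $y_t\in\mathbb R^p$. The initial state and the disturbances $w,w'$ are arbitrary. The controller chooses $u_t$ after seeing $y_0,\dots,y_t$. Equivalently,
$$y=Pu+f,\qquad P(z)=zC(I-zA)^{-1}B,$$
where $f$ collects the effects of $x_0$, $w$ and $w'$.

**Unstable order.** We count the states that must be removed to leave a system of moderate gain.

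**Definition 1 (Unstable order).** The *unstable order at level $\gamma$* is the least $k$ for which $P=P_0+S$, where $P_0$ is the transfer function of an LDS with $k$ states and $\|S\|_\infty\le\gamma$.

If $A$ has $k$ eigenvalues of modulus at least one and its stable part has gain at most $\gamma$, the unstable order is at most $k$. Stable resonances of very large gain can be moved into $P_0$.

**Stabilizability.** We require that the task be feasible for someone who knows the system.

**Assumption 2 ($\gamma$-stabilizability).** There is a causal linear time-invariant feedback $u=Ky$ for which
$$\Pi=\begin{pmatrix}I\\K\end{pmatrix}(I-PK)^{-1}\,[\,I,\;-P\,]$$
lies in $H^\infty$ and satisfies $\|\Pi\|_\infty\le\gamma$.

The number $1/\|\Pi\|_\infty$ is the usual robust stability margin. The learner does not know $K$. For $\gamma\ge1$, let $\mathcal S(k,\gamma)$ be the class of all LDS, of any dimension, that satisfy Assumption 2 and have unstable order at most $k$ at level $\gamma$.

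**Control goal.** Let $J_T=\|(y,u)\|_{[T]}^2$, and let $\mathrm{OPT}_T=\min_{u'}\|(Pu'+f,u')\|_{[T]}^2$ for the realized $f$. A controller has *competitive ratio* $G$ on a class if $J_T\le G\cdot\mathrm{OPT}_T$ for every system in the class, every initial state, all disturbances and all $T$.

This is a strong form of stability. Suppose $x_0=0$ and $w_t=B\delta_t$ is actuator noise. The input $u'=-\delta$ shows that $\mathrm{OPT}_T\le\|(\delta,w')\|_{[T]}^2$. Hence the closed loop has $\ell_2$-gain at most $\sqrt G$. Bounded noise gives bounded average cost, and square-summable noise gives $y_t,u_t\to0$.

## 4 Algorithm and Main Result

Fix
$$a=\max\{a_0,\;k+m+p\},\qquad n=\lceil\gamma^2a^{36}\rceil ,$$
where $a_0$ is an absolute constant large enough for the numerical inequalities below. We have not optimized any exponent.

### 4.1 Building Blocks

#### 4.1.1 A normal form

We describe a system by a filter $\theta$ that annihilates its noiseless trajectories $\xi=(y,u)$.

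**Definition 3 (Models).** An *all-pass filter* is a scalar finite Blaschke product with real coefficients. Its degree is its number of zeros in the disc. Let $\mathcal N$ be the set of $p\times(p+m)$ filters $\theta=[M,-N]\in H^\infty$ such that:

1. $\|\theta\|_\infty\le1$ and $N(0)=0$;
2. $MX-NY=I$ for some $X,Y\in H^\infty$ of norm at most $n$;
3. $bM^{-1}\in H^\infty$ and $\|bM^{-1}\|_\infty\le n$ for some all-pass $b$ of degree at most $n$.

The zeros of $b$ mark the unstable modes. Condition 3 excludes marginal modes, but a weak preliminary feedback moves these off the unit circle.

**Proposition 4 (Normal form; proof in Appendix A).** *There are $\mu>0$ and $\eta_1,\dots,\eta_n\in H^\infty$, depending only on $(k,\gamma,m,p)$, with the following properties. The filters*
$$\Lambda_i=\begin{pmatrix}I&0\\ \mu\eta_i&\mu I\end{pmatrix}$$
*satisfy $\|\Lambda_i^{\pm1}\|_\infty\le n$. For every LDS in $\mathcal S(k,\gamma)$ there are an index $i^\star$ and a model $\theta^\star\in\mathcal N$ with $\theta^\star\Lambda_{i^\star}^{-1}\binom PI=0$.*

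#### 4.1.2 All-pass filters as delays

An all-pass filter $\Phi$ delays each frequency by a different amount. A zero near the circle creates a very long delay in a narrow band, and adds only one to the degree. This is why no spectral gap enters our bounds.

Let $\Phi(0)=0$ and $\ell=\deg\Phi$. Choose an orthonormal basis $\phi_1,\dots,\phi_\ell$ of the scalar space $\mathcal K_\Phi=H^2\ominus\Phi H^2$. On the space $\mathcal H$ of $p\times(p+m)$ filters in $H^2$, define
$$\|F\|_\Phi^2=\sum_{i=1}^{\ell}\|\phi_iF\|_{H^2}^2,$$
using the Frobenius norm on coefficients. The $\phi_i$ are bounded and $1\in\mathcal K_\Phi$, so this Hilbert norm is equivalent to that of $H^2$. It satisfies $\|\Phi F\|_\Phi=\|F\|_\Phi$ and $\|F\|_\Phi^2\le p\ell\|F\|_\infty^2$.

**Lemma 5 (Energy in transit; proof in Appendix B).** *For every $F\in\mathcal H$, signal $\xi$ and time $t$,*
$$\|F\xi\|_{[t]}^2\le\|\Phi F\xi\|_{[t]}^2+\|F\|_\Phi^2\,\|\xi\|_{[t]}^2 .$$

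#### 4.1.3 Predicting through an all-pass filter

Suppose we see a noisy copy of the delayed signal $\Phi\Delta\xi$ and want $\Delta\xi$ now. The filter $\Delta$ may be small in $\|\cdot\|_\Phi$ and still have large gain, so predicting zero can be very inaccurate. An adaptive predictor pays only for the smaller norm.

**Proposition 6 (Look-ahead predictor; proof in Appendix B).** *There is a rule that computes $\hat s_t$ from $\xi_0,\dots,\xi_t$ and $r_0,\dots,r_t$ and has the following guarantee. Whenever $\|\xi\|_{[t]}\le1$, every $\Delta\in\mathcal H$ satisfies*
$$\|\hat s-\Delta\xi\|_{[t]}^2\le2\|\Delta\|_\Phi^2+2\|r-\Phi\Delta\xi\|_{[t]}^2 .$$

### 4.2 The Stabilizing Algorithm

The controller works in *epochs*, which are grouped into *runs*. Each epoch has its own clock, starts all filters from rest, and ends when its rescaled signal exceeds norm one.

A run maintains an all-pass filter $\Theta$ that sets the look-ahead. Given a model with all-pass filter $b$, call a zero $\alpha$ of $b$ *covered* if $|\Theta(\alpha)|\le1-\frac1{2n}$. List the covered zeros with multiplicity as $\alpha_1,\dots,\alpha_{n'}$, and set
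$$\Psi=\Theta^{n^2(n-n')}\prod_{i=1}^{n'}\big(\Theta^{n^2}-\Theta(\alpha_i)^{n^2}\big). \tag{1}$$
This filter is real, is very close to $\Theta^{n^3}$, and vanishes at the covered zeros.

**Algorithm 1 (One run).** Set $V=4n^6$, $\varepsilon=n^{-13}$, $\Theta=z$, and let $\mathcal D$ be an empty list. Repeat the following steps.

1. *Fit.* Put $\Phi=\Theta^{1+n^3}$ and
$$Q(\theta)=\min_{F\in\mathcal H}\Big\{\|\theta-\Phi F\|_\Phi^2+\sum_{(\xi,t)\in\mathcal D}\|(\theta-\Phi F)\xi\|_{[t]}^2\Big\}.$$
Choose $\theta\in\mathcal N$ with $Q(\theta)\le V$, and stop if there is none. Let $F$ be the minimizer. Take $X,Y,b$ from Definition 3 and $\Psi$ from (1).
2. *Play an epoch.* For $t=0,1,\dots$, observe $y_t$ and compute the $t$-th terms of
$$e=\theta\xi-\Theta\Psi s,\qquad \hat u=Ye,\qquad\text{where }\xi=(y,u).$$
If $\|(y,\hat u)\|_{[t]}>1$, play $u_t=0$ and end the epoch. Otherwise play $u_t=\hat u_t$ and set $s_t=(F\xi)_t+\hat s_t$. Here $\hat s$ comes from Proposition 6 with $r=(\theta-\Phi F)\xi$.
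3. *Test.* Let $t$ be the last time of the epoch, and check whether
$$\|u\|_{[t]}\le4n\varepsilon\quad\text{and}\quad\|\Theta y\|_{[t]}\ge n^{-5}. \tag{2}$$
If not, append $(\xi,t)$ to $\mathcal D$. If so, choose an all-pass $b'$ of degree at most $n$ with $\|b'y\|_{[t]}\le n^{-10}$, and stop if there is none. Then *extend* $\Theta\leftarrow\Theta b'$ and empty $\mathcal D$.
4. Stop if there have been $3n$ extensions or if $|\mathcal D|=n^{40}$.

Step 2 is causal because $N(0)=0$ and $\Theta(0)=0$. All choices are made by a fixed rule. A run contains at least one and at most $3n^{41}$ epochs.

**Algorithm 2 (The controller).**

1. Play $u_t=0$ up to and including the first time at which $y_t\ne0$.
2. For $i=1,\dots,n,1,\dots,n,\dots$ in turn, execute a fresh run of Algorithm 1, translated as follows. At the start of each epoch, let $Z$ be the norm of the entire past trajectory and put $U=n^{23}Z$. Give the run the outputs $y'=y/U$. When it plays $u'$, apply $u=U\mu(\eta_iy'+u')$.

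**Theorem 7 (Informal; see Theorem 10 for the formal version).** *Algorithm 2 has competitive ratio $\exp(\mathrm{poly}(k,\gamma,m,p))$ on $\mathcal S(k,\gamma)$.*

*Proof sketch (full proof in Appendices C and D).* Each epoch increases the norm of the trajectory by a polynomial factor, so it suffices to count the epochs that occur after the trajectory exceeds the disturbances. Consider a run with index $i^\star$ during this period.

The form $Q$ has polynomial rank, so most epochs barely change the fit. In such an epoch Proposition 6 makes $e$ small, and hence $u$ is small. The epoch then ends only because an unstable mode grows on its own. The covered modes are under control, which forces $\Theta y$ to be large, so the test (2) passes.

The ensuing extension shrinks a determinant on the space of true unstable modes by a factor $n^9$. This can happen fewer than $3n$ times, so the run cannot stop. ∎

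#### 4.2.1 Extensions

**Unmodeled dynamics.** Suppose the output contains an additional nonlinear or time-varying term whose norm up to each time $t$ is at most $n^{-30}\sqrt{J_t}$. By Theorem 10 the same bound holds, with $\mathrm{OPT}_T$ computed without that term. The tolerated model error is thus inverse polynomial, although the ratio is exponential.

**Systems of low instability complexity.** The instability complexity of Ran-Milo et al. (2026) does not count real stable semisimple modes, however large their gain. Suppose it equals $k$ and the real stable modes lie in $[-1+1/\tau,\,1-1/\tau]$. Under Assumption 2 and a fixed bound on the total size of the residues, our ratio is $\exp(\mathrm{poly}(k,\gamma,m,p,\log\tau))$ (Proposition 11). In the other direction, they count long delay lines and slow complex modes, which are free for us when their total gain is at most $\gamma$.

## 5 Lower Bounds

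Ran-Milo et al. (2026) show that many exploding modes can force an exponentially large input range even for a known system. The systems below are each easy to control once known, so their cost is due to learning.

**Proposition 8.** *Let $m=p=1$.*

*(a) There is an absolute constant $C_0$ such that, for every $k\ge2$, every deterministic controller has competitive ratio at least $2^k$ on $\mathcal S(k,C_0k^2)$.*

*(b) For every $\nu>0$ there is a $\gamma$ such that, for all large $k$, every deterministic controller has competitive ratio at least $k^\nu$ on $\mathcal S(k,\gamma)$.*

By (a) and Theorem 7, the best deterministic ratio on $\mathcal S(k,C_0k^2)$ is $\exp(k^{\Theta(1)})$. By (b), Assumption 2 alone does not give a finite ratio.

*Proof sketch (full proof in Appendix F).* Record the controller's response to one impulse, and find where its generating function is largest on a circle close to the unit circle. Modify the system near that point, leaving a long initial segment of its impulse response unchanged. The controller reacts late, so by the Schwarz lemma its correction is much larger than the original response. Repeating this on larger circles multiplies the losses. ∎

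## 6 Limitations and Future Work

The polynomial in our exponent has very high degree, and the true exponent is open. The controller needs upper bounds on $k$ and $\gamma$. It stores its history, uses exact arithmetic, and searches a nonconvex infinite-dimensional model class. In particular it lacks the small parameter count of the predictor of Ran-Milo et al. (2026), and we report no experiments. Our lower bounds do not cover randomized controllers facing an oblivious adversary.

## 7 Conclusion

An unknown, partially observed LDS can be stabilized on one trajectory with a competitive ratio determined by its unstable order, one gain parameter, and its numbers of inputs and outputs. The size and memory of its stable part do not matter, and neither do spectral gaps. For deterministic controllers, the dependence on the unstable order and the exponential form of the bound are both necessary.

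## Appendix A. Proof of Proposition 4

We use two published facts.

* **Normalized coprime factorization** (Zhou, Doyle and Glover, 1996, Chapter 21). The transfer function of an LDS with $k$ states can be written $M_0^{-1}N_0$, where $\vartheta=[M_0,-N_0]$ has a right inverse in $H^\infty$ and $\vartheta\vartheta^*=I$ on the circle. Moreover $\vartheta$ has a stable real realization with at most $k$ states. Its entries therefore have the form $g(z)/\prod_{i\le k}(1-\bar\alpha_iz)$, with $\deg g\le k$ and common points $|\alpha_i|<1$.
* **Bernstein's inequality** (Borwein and Erdélyi, 1996). A function $r$ of that form satisfies $|r'(z)|\le\|r\|_\infty\sum_i\frac{1-|\alpha_i|^2}{|z-\alpha_i|^2}$ for $|z|=1$.

Put $\mu=a^{-30}/\gamma$ and $c=a^{-29}$, and let $\vartheta$ factorize $\mu P_0$.

**Cutting the circle into few arcs.** The map $\lambda(z)=\log\frac{1+z}{1-z}$ sends the disc onto the strip $|\mathrm{Im}\,\lambda|<\pi/2$. It sends the upper half circle onto the line $x+\mathrm i\pi/2$, $x\in\mathbb R$.

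The measure $\frac{1-|\alpha|^2}{|z-\alpha|^2}|dz|$ has total mass $2\pi$. If $\lambda(\alpha)=x_0+\mathrm iy_0$, its density on this line is $\cos y_0/(\cosh(x-x_0)-\sin y_0)$. Its mass on $|x-x_0|\ge a$ is therefore at most $8\exp(-a)$.

Remove the $k$ intervals $|x-x_0|\le a$ that correspond to the $\alpha_i$. At most $a$ *long arcs* remain. Apply Bernstein's inequality to $\langle\vartheta v,v'\rangle$ for unit vectors $v,v'$. It shows that $\vartheta$ varies by at most $8a\exp(-a)\le c$ on each long arc. On the removed set, the curve $(\vartheta,\exp(\mathrm ix))$ has length at most $2\pi a+2a^2$ in the sum metric. Cut this set into at most $3a^{31}$ *short arcs*, on each of which the curve has length at most $c$.

Fix a $c$-net of the set of pairs $([M,-N],\exp(\mathrm ix))$, where $[M,-N]$ is a constant complex matrix with orthonormal rows. By a volume bound, it can be chosen with at most $2^{a^3}$ points. Assign to each arc a net point within $c$ of one of its points. Call the resulting list of long and short net points a *pattern*. There are at most $2^{a^{35}}$ patterns.

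**A random feedback.** Let $G_0,G_1,G_2\in\mathbb R^{m\times p}$ have independent entries uniform on $[-1,1]$, and set
$$\eta=G_0+a^{-8}(G_1\cos\lambda+G_2\sin\lambda).$$
Then $\eta\in H^\infty$, $\|\eta-G_0\|_\infty\le6a^{-7}$ and $\|\eta\|_\infty\le2a$. On the upper line, $\eta$ is a $1$-Lipschitz function of $\exp(\mathrm ix)$.

At a long net point let $G=G_0$. At a short net point let $G$ be the value of $\eta$ at $x+\mathrm i\pi/2$. Say that $\eta$ *suits* a pattern if $\|(M-NG)^{-1}\|$ is at most $a^6$ at every long point and at most $a^{27}$ at every short point.

The polynomial $G\mapsto\det(M-NG)$ is nonzero. Indeed, write $M=(MM^*)^{1/2}O$ with $O$ unitary. Then $G=-N^*O$ gives the invertible matrix $((MM^*)^{1/2}+NN^*)O$. So $R=(M-NG)^{-1}N$ exists almost surely.

The determinant is affine in each entry $G_{ji}$, with logarithmic derivative $-R_{ij}$. Given the other entries, either $R_{ij}=0$ or $|R_{ij}|=1/|G_{ji}-\zeta|$ for a fixed $\zeta\in\mathbb C$. At a long point this gives $\Pr(|R_{ij}|>h)\le1/h$.

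At a short point, given $G_0$, the entry $G_{ji}$ is uniform on a parallelogram of area $4a^{-16}\sinh\frac\pi2\cosh\frac\pi2$. This gives $\Pr(|R_{ij}|>h)\le a^{16}/h^2$.

If $h\ge1$ and all $|R_{ij}|\le h$, then
$$\|(M-NG)^{-1}\|=\|(M-NG)^{-1}[M,-N]\|=\|[I+RG,\,-R]\|\le3a^2h .$$
Take $h=a^4/3$ at long points and $h=a^{25}/3$ at short points. By a union bound over entries and points, $\eta$ fails to suit a given pattern with probability at most $3/a+27/a\le1/2$. Since $2^{a^{35}}2^{-n}<1$, there are $\eta_1,\dots,\eta_n$ such that every pattern is suited by one of them. Fix these. Then $\|\Lambda_i^{\pm1}\|_\infty\le1+2a+\gamma a^{30}\le n$.

**The model.** Let $\eta=\eta_{i^\star}$ suit the pattern of our system. Put $N_1=N_0+\mu M_0S=\mu M_0P$ and $D=M_0-N_1\eta$, and define
$$\theta^\star=\frac1{5a}[D,-N_1]=\frac1{5a}M_0[I,-P]\Lambda_{i^\star}.$$
Then $\theta^\star\Lambda_{i^\star}^{-1}\binom PI=0$, and condition 1 of Definition 3 holds.

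For condition 2, let $\kappa=\binom IK(I-PK)^{-1}M_0^{-1}$, so that $M_0[I,-P]\kappa=I$. We have
$$\kappa\vartheta=\Pi\begin{pmatrix}I&\mu S\\0&\mu I\end{pmatrix}.$$
Multiplying by a right inverse of $\vartheta$ shows that $\kappa\in H^\infty$. Multiplying by $\vartheta^*$ on the circle shows that $\|\kappa\|_\infty\le2\gamma$. So $5a\Lambda_{i^\star}^{-1}\kappa$ is a right inverse of $\theta^\star$ of norm at most $n$.

For condition 3, compare $D$ on each arc with the constant matrix $D_*=M-NG$ of its net point:
$$D-D_*=(\vartheta-[M,-N])\binom I\eta-N(\eta-G)-\mu M_0S\eta .$$
This has norm at most $5a^{-28}$ on a short arc and $7a^{-7}$ on a long arc. Hence
$$D=D_*(I+E),\qquad\|E\|\le\tfrac12,\qquad\|D^{-1}\|\le2a^{27}. \tag{3}$$
By conjugation, (3) holds on the mirror images of the arcs. Since $\vartheta$ is continuous at $z=\pm1$, it also holds on each end $\pm\mathrm{Re}\,\lambda\ge x_1$ of the strip when $x_1$ is large. There we use the matrix $D_*$ of the corresponding unbounded long arc.

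The function $D$ is continuous on the remaining closed rectangle, because $S$ is rational and bounded. The boundary of this rectangle consists of at most $7a^{31}$ pieces on which (3) holds. Every eigenvalue of $I+E$ has argument at most $\pi/6$ in absolute value. So $\arg\det D$ changes by at most $\pi p/3$ along each piece.

By the argument principle, $\det D$ has at most $2a^{32}\le n$ zeros in the disc. They are symmetric under conjugation. Let $b$ be the all-pass filter with these zeros. Then $bD^{-1}$ is analytic, and (3) and the maximum principle bound it by $2a^{27}$. Condition 3 follows because $10a^{28}\le n$. ∎

## Appendix B. Proofs of Lemma 5 and Proposition 6

Fix $t$. For a scalar signal $v$, let $\tilde v=\sum_{j\le t}v_{t-j}z^j$ be its reversal. Then $\langle z^jh,\tilde v\rangle=(hv)_{t-j}$ for scalar $h\in H^\infty$. Writing $h^*$ for the adjoint of multiplication by $h$ on $H^2$, we get
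$$\|hv\|_{[t]}=\|h^*\tilde v\|_{H^2}. \tag{4}$$

*Proof of Lemma 5.* The functions $\phi_i$ and $z^j\Phi$, $j\ge0$, form an orthonormal basis of $H^2$. Parseval's identity for $\tilde v$ reads
$$\|v\|_{[t]}^2=\|\Phi v\|_{[t]}^2+\sum_i|(\phi_iv)_t|^2 .$$
Apply it to each coordinate of $F\xi$. By Cauchy–Schwarz, $|(\phi_iF\xi)_t|\le\|\phi_iF\|_{H^2}\|\xi\|_{[t]}$. ∎

*Proof of Proposition 6.* Let $\mathcal Z$ be the Hilbert space of pairs $\zeta=(\Delta,\rho)$, where $\Delta\in\mathcal H$ and $\rho$ is a square-summable signal. Its norm is $\|\zeta\|^2=\|\Delta\|_\Phi^2+\sum_j|\rho_j|^2$. Define bounded linear maps
$$\sigma_t(\zeta)=(\Delta\xi)_t,\qquad o_t(\zeta)=(\Phi\Delta\xi+\rho)_t,$$
and let $\mathcal Z_t$ be the common kernel of $o_0,\dots,o_t$. These objects depend only on $\xi_0,\dots,\xi_t$.

As long as $\|\xi\|_{[t]}\le1$, we inductively construct bounded linear maps $g_t$ that agree with $\sigma_t$ on $\mathcal Z_t$ and satisfy
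$$q_t(\zeta):=2\|\zeta\|^2-\sum_{j\le t}|g_j(\zeta)|^2\ge2^{-t}\|\zeta\|^2 .$$
We start from $q_{-1}(\zeta)=2\|\zeta\|^2$.

For $\zeta\in\mathcal Z_t$, Lemma 5 gives $\sum_{j\le t}|\sigma_j(\zeta)|^2\le\|\zeta\|^2$. Also $g_j(\zeta)=\sigma_j(\zeta)$ for $j<t$. Hence
$$|\sigma_t(\zeta)|^2\le q_{t-1}(\zeta)-\|\zeta\|^2\le\tfrac12q_{t-1}(\zeta)\qquad(\zeta\in\mathcal Z_t).$$
The form $q_{t-1}$ defines an equivalent inner product on $\mathcal Z$. Let $\pi_t$ be the corresponding orthogonal projection onto $\mathcal Z_t$, and put $g_t=\sigma_t\pi_t$. Then $|g_t|^2\le q_{t-1}/2$ on all of $\mathcal Z$, which completes the induction.

The map $\sigma_t-g_t$ vanishes on $\mathcal Z_t$, so it equals $L_t(o_0,\dots,o_t)$ for some linear $L_t$. The rule outputs $\hat s_t=L_t(r_0,\dots,r_t)$.

Given $\Delta$, let $\rho$ be $r-\Phi\Delta\xi$ cut off after time $t$, and let $\zeta=(\Delta,\rho)$. For $j\le t$ we have $o_j(\zeta)=r_j$, and so $(\Delta\xi-\hat s)_j=g_j(\zeta)$. The claimed inequality is $q_t(\zeta)\ge0$. ∎

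## Appendix C. Analysis of one run

Fix $\theta^\star=[M^\star,-N^\star]\in\mathcal N$, with all-pass filter $b^\star$. Call a finished epoch $(\xi,t)$ *clean* if $\|\theta^\star\xi\|_{[t]}\le n^{-20}$.

**Lemma 9.** *Algorithm 1 does not stop as long as all its finished epochs are clean.*

*Proof.* Whenever a fit is made, $\deg\Theta\le3n^2$, so $\ell=\deg\Phi\le4n^5$. Every $\theta\in\mathcal N$ therefore has $\|\theta\|_\Phi^2\le p\ell\le V-1$. Taking $F=0$ gives $Q(\theta^\star)\le V-1+n^{40}\cdot n^{-40}=V$. So the run does not stop in step 1.

Conditions 1 and 2 of Definition 3 give $\|M^\star(0)^{-1}\|\le n$. In a clean epoch $\|\xi\|_{[t-1]}\le1$, so $|M^\star(0)y_t|\le1+n^{-20}$. Hence
$$\|\xi\|_{[t]}\le3n. \tag{5}$$

We will use the following fact twice. If $0\prec G\preceq G'$ and $v^\top G'v\ge\lambda\,v^\top Gv$ for some $v\ne0$, then
$$\det G'\ge\lambda\det G. \tag{6}$$
Indeed, all eigenvalues of $G^{-1/2}G'G^{-1/2}$ are at least $1$, and one is at least $\lambda$.

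Call an epoch played with model $\theta$ *predictable* if appending it to $\mathcal D$ would increase $Q(\theta)$ by at most $\varepsilon^2$.

**Claim 9.1.** *A predictable epoch passes the test (2).*

*Proof of claim.* Unmarked norms of signals in this proof are $\|\cdot\|_{[t]}$. Let $F'$ be the minimizer after the epoch is appended, and put $\rho=(\theta-\Phi F')\xi$. The old objective is minimized at $F$, and its quadratic part dominates $\|\cdot\|_\Phi^2$. Therefore
$$\|F'-F\|_\Phi^2+\|\rho\|^2\le\varepsilon^2,\qquad\|F'\|_\Phi\le2\sqrt V+\varepsilon\le5n^3 .$$
Proposition 6 with $\Delta=F'-F$ gives $\|s-F'\xi\|_{[t-1]}\le\sqrt2\,\varepsilon$. Since $\Theta(0)=0$,
$$\|\Theta(s-F'\xi)\|\le\sqrt2\,\varepsilon. \tag{7}$$

*The input is small.* A covered zero has $|\Theta(\alpha)|^{n^2}\le\exp(-n/2)$. So (1) gives $\|\Phi-\Theta\Psi\|_\infty\le2n\exp(-n/2)$ and $\|\Psi\|_\infty\le2$. Lemma 5 and (5) give $\|F'\xi\|\le\|\theta\xi-\rho\|+15n^4\le16n^4$. Now
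$$e=\rho+(\Phi-\Theta\Psi)F'\xi+\Psi\Theta(F'\xi-s),$$
so $\|e\|\le\varepsilon+32n^5\exp(-n/2)+2\sqrt2\,\varepsilon\le4\varepsilon$. Thus $\|u\|\le\|\hat u\|\le4n\varepsilon$. Because the epoch ended, $\|y\|\ge1/2$.

*The covered modes are controlled.* Up to time $t$ we have $Nu=NYe$, since $N(0)=0$. Hence, up to time $t$,
$$My=\theta\xi+NYe=MXe+\Theta\Psi s .$$
Factor $b=b_1b_2$ into all-pass filters, where $b_1$ has the covered zeros and $b_2$ the others. Then $\Psi/b_1\in H^\infty$ has norm at most $2$, and
$$b_2y=b_2Xe+(bM^{-1})(\Psi/b_1)\,\Theta s .$$
By (7), Lemma 5 applied to $\Theta\xi$, and the identity $\Phi F'\Theta\xi=\theta\Theta\xi-\Theta\rho$,
$$\|\Theta s\|\le\sqrt2\,\varepsilon+\|\theta\Theta\xi-\Theta\rho\|+5n^3\|\Theta\xi\|\le3\varepsilon+6n^3\|\Theta\xi\| .$$
Consequently
$$\|b_2y\|\le10n\varepsilon+12n^4\|\Theta\xi\|. \tag{8}$$

*The signals $b_2y$ and $\Theta y$ cannot both be small.* Let $\chi$ be the all-pass filter with zeros $\Theta(\alpha)$, where $\alpha$ runs over the zeros of $b_2$ with multiplicity. These zeros are not covered, so $|\chi(0)|\ge(1-\frac1{2n})^n\ge\frac12$.

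The composition $\chi(\Theta)$ is $b_2$ times an all-pass filter. It also equals $\chi(0)+\Theta\chi_1(\Theta)$, where $\chi_1=(\chi-\chi(0))/z$ has norm at most $2$. Applying it to $y$ gives
$$\tfrac14\le\tfrac12\|y\|\le\|b_2y\|+2\|\Theta y\| .$$
Insert (8) and $\|\Theta\xi\|\le\|\Theta y\|+4n\varepsilon$. The result is $13n^4\|\Theta y\|\ge1/5$, so $\|\Theta y\|\ge n^{-5}$. ∎

**Claim 9.2.** *The list $\mathcal D$ never reaches length $L=n^{40}$.*

*Proof of claim.* Suppose it does. Let $\theta_1,\dots,\theta_L$ be the models used in its epochs, and let $Q_j$ be the form $Q$ built from the first $j$ epochs. All these epochs failed the test. By Claim 9.1,
$$Q_{j-1}(\theta_j)\le V,\qquad Q_j(\theta_j)>Q_{j-1}(\theta_j)+\varepsilon^2 .$$
Each $Q_j$ is a nonnegative quadratic form on $\mathcal H$ that vanishes on $\Phi\mathcal H$. That subspace has codimension $p(p+m)\ell\le4n^7$.

Define symmetric $L\times L$ matrices by $v^\top G_jv=Q_j(\sum_iv_i\theta_i)$. They increase with $j$ and have rank at most $4n^7$. Taking $F=0$ and using (5) gives $1+\operatorname{tr}G_L\le1+L(V+9n^2L)\le n^{83}$.

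Apply (6) to $I+G_{j-1}\preceq I+G_j$ with the $j$-th coordinate vector, for each $j$. This yields
$$\Big(1+\frac{\varepsilon^2}{1+V}\Big)^{L}\le\det(I+G_L)\le n^{332n^7}.$$
The logarithm of the left side is at least $n^8/10$, a contradiction. ∎

**Claim 9.3.** *Whenever the test passes, a suitable $b'$ exists. There are fewer than $3n$ extensions.*

*Proof of claim.* Put $\beta=n^{-10}$. If the test passes, then
$$\|b^\star y\|_{[t]}\le n\|M^\star y\|_{[t]}\le n(n^{-20}+4n\varepsilon)\le\beta .$$
So $b^\star$ is one admissible choice of $b'$.

The space $\mathcal K=H^2\ominus b^\star H^2$ has dimension at most $n$. Define on it the quadratic form
$$E_\Theta(x)=\|\Theta^*x\|^2+n^{-23}\|x\|^2 .$$
Its eigenvalues lie in $[n^{-23},2]$, and $E_{\Theta b'}\le E_\Theta$ for every all-pass $b'$.

Consider an extension. Let $\tilde y^1,\dots,\tilde y^p$ be the reversed coordinates of $y$, and let $x^i$ be the projection of $\tilde y^i$ onto $\mathcal K$. By (4),
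$$\sum_i\|\tilde y^i-x^i\|^2=\|b^\star y\|_{[t]}^2\le\beta^2 .$$
So for every all-pass $h$, the number $(\sum_i\|h^*x^i\|^2)^{1/2}$ is within $\beta$ of $\|hy\|_{[t]}$. Taking $h=\Theta$ and $h=\Theta b'$, and using (5), we get
$$\sum_iE_\Theta(x^i)\ge\tfrac12n^{-10},\qquad\sum_iE_{\Theta b'}(x^i)\le4\beta^2+9n^{-21}\le5n^{-20}.$$
Some $x^i$ therefore has $E_\Theta(x^i)>n^9E_{\Theta b'}(x^i)$. By (6), the extension divides $\det E_\Theta$ by at least $n^9$. In total the determinant can fall by a factor of at most $(2n^{23})^n\le n^{24n}$. Hence there are at most $8n/3$ extensions. ∎

Claims 9.2 and 9.3 rule out stopping in steps 3 and 4. This proves the lemma. ∎

## Appendix D. Formal version of Theorem 7 and its proof

**Theorem 10.** *Run Algorithm 2 on any LDS in $\mathcal S(k,\gamma)$, with any initial state and disturbances. Let $T\ge0$ and $W\ge0$ satisfy*
$$\sqrt{\mathrm{OPT}_t}\le W+n^{-30}\sqrt{J_t}\qquad\text{for all }t\le T .$$
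*Then $\sqrt{J_T}\le\exp(n^{43})\,W$. In particular, $J_T\le\exp(2n^{43})\,\mathrm{OPT}_T$ for every $T$.*

*Proof.* The last statement follows by taking $W=\sqrt{\mathrm{OPT}_T}$, since $\mathrm{OPT}_t$ is nondecreasing. In this proof $\xi=(y,u)$ is the physical trajectory in global time, and all times are at most $T$.

Take $i^\star$ and $\theta^\star$ from Proposition 4, and put $\bar\theta=\theta^\star\Lambda_{i^\star}^{-1}$. Then $\|\bar\theta\|_\infty\le n$. Since $\bar\theta\binom PI=0$, the signal $\bar\theta(Pu'+f,u')$ does not depend on $u'$. Comparing with the optimal input gives
$$\|\bar\theta\xi\|_{[t]}\le n\sqrt{\mathrm{OPT}_t}\le n\big(W+n^{-30}\|\xi\|_{[t]}\big). \tag{9}$$
We also have $\bar\theta(0)=[M^\star(0),0]$ and $\|M^\star(0)^{-1}\|\le n$. Therefore
$$|y_t|\le n^2\big(W+n^{-30}\|\xi\|_{[t]}+\|\xi\|_{[t-1]}\big). \tag{10}$$
In particular, $\|\xi\|_{[t]}\le2n^2W$ at the time of the first nonzero output.

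**Each epoch has bounded growth.** Consider an epoch with index $i$ that starts with past norm $Z$. Its physical signal is $U\Lambda_i\xi'$, where $\xi'$ is the signal seen by the run. Before its last step, the trajectory has norm at most $Z+nU\le2nU$. At its last step, $\|\xi\|_{[t]}\le2nU+n|y_t|$. By (10), throughout the epoch,
$$\|\xi\|_{[t]}\le n^5\max\{U,W\}\le n^{28}\max\{Z,W\}. \tag{11}$$

**Late epochs with the right index are clean.** Suppose $i=i^\star$ and $Z\ge W$, and the epoch ends at time $t$. Subtract from $\xi$ the trajectory before the epoch, which has norm $Z$. By (9) and (11), the norm of $\theta^\star\xi'$ over the epoch is at most
$$\frac{\|\bar\theta\xi\|_{[t]}+nZ}{U}\le\frac{3nZ}{n^{23}Z}\le n^{-20}.$$

**There are few late epochs.** If no epoch starts with $Z\ge W$ by time $T$, the bounds above finish the proof. Otherwise the first such epoch has $Z\le n^{28}W$, and all later epochs also have $Z\ge W$.

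One of the $n$ runs following the current run has index $i^\star$. If that run is reached, Lemma 9 shows that it does not stop by time $T$. So at most $3n^{41}(n+1)$ epochs start with $Z\ge W$ by time $T$. By (11),
$$\sqrt{J_T}\le n^{28(1+3n^{41}(n+1))}\,W\le\exp(n^{43})\,W .\qquad∎$$

## Appendix E. From instability complexity to unstable order

A system of instability complexity $k$ in the sense of Ran-Milo et al. (2026) has the following form for some $\tau$ and $\Gamma$.

**Proposition 11.** *Let $k\ge1$, $\tau,\Gamma\ge2$ and $\sigma=\log(k+2)$. Suppose*
$$P=P_1+\sum_i\frac{zR_i}{1-\lambda_iz},\qquad\sum_i\|R_i\|\le\Gamma,$$
*where $P_1$ has at most $k$ states. Suppose each $\lambda_i$ either satisfies $|\lambda_i|\le1-1/\sigma$, or is real with $|\lambda_i|\le1-1/\tau$. Then the unstable order at level $1$ is at most $k+O\big(m(\sigma+\log\tau)\log(\Gamma\tau\sigma)\big)$.*

*Proof.* Truncate the modes of the first kind to $L=\lceil\sigma\log(2\Gamma\sigma)\rceil$ lags. This uses $mL$ states, and the $H^\infty$ error is at most $\Gamma\sigma\exp(-L/\sigma)\le1/2$.

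Group the other modes by sign and by the integer $j$ with $2^{-j-1}<1-|\lambda|\le2^{-j}$. There are $O(\log\tau)$ groups. Around the center $c=\pm(1-\frac34 2^{-j})$ of a group,
$$\frac z{1-\lambda z}=\sum_{l\ge0}(\lambda-c)^l\Big(\frac z{1-cz}\Big)^{l+1},$$
and the $l$-th term has norm at most $\frac43\tau3^{-l}$. Keep $L'=\lceil\log_3(4\Gamma\tau)\rceil$ terms. This uses $mL'$ states per group, and the total error is at most $1/2$. ∎

## Appendix F. Proof of Proposition 8

Let $q$ be a large perfect square, and put $r_j=1-q^{-j}$ and $L_j=q^{j+1/2}$. Fix $R\ge1$. A *configuration* is a set $\mathcal I\subseteq\{1,\dots,R\}$ together with points $\alpha_j$, $j\in\mathcal I$, with $|\alpha_j|=r_j$. Let
$$b_j(z)=\frac{(\alpha_j-z)(\bar\alpha_j-z)}{(1-\bar\alpha_jz)(1-\alpha_jz)} .$$
For $|z|=1-\delta$, the elementary bounds on a Blaschke factor give
$$|b_j(z)|\ge\Big(\frac{\delta-q^{-j}}{\delta+q^{-j}}\Big)^2,\qquad|1-b_j(z)|\le\frac{4q^{-j}}\delta. \tag{12}$$

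For each part we assign a system to every configuration, with the following property.

**(P)** If adding an index $j$ larger than all of $\mathcal I$ turns $P$ into $P'$, then $P'-P=O(z^{L_j})$. Moreover, any pairs $\zeta=(Pg,g)$ and $\zeta'=(P'g',g')$ in $H^2$ satisfy $|\zeta'(\alpha_j)-\zeta(\alpha_j)|\ge|\zeta(\alpha_j)|/3$.

### F.1 The adversary

Suppose a deterministic controller has finite ratio $G$ on a family with property (P). Take $x_0=0$, $w_0=B$ and no other disturbance. Then $y=P(1+u)$, $\mathrm{OPT}_0=0$ and $\mathrm{OPT}_T\le1$. Hence $u_0=0$, and the response $\zeta=(y,1+u)$ satisfies $|\zeta(0)|=1$ and $\|\zeta\|_{H^2}^2\le G+1$.

Start from $\mathcal I=\emptyset$. In round $j=1,\dots,R$, let $\zeta$ be the response for the current configuration. Let $h_j=\max_{|z|=r_j}|\zeta(z)|$, attained at $\alpha_j$. Note that $h_1\ge1$.

Let $\zeta'$ be the response after adding $j$ with this point. The controller is causal and deterministic, so $\zeta'-\zeta=O(z^{L_j})$. The maximum principle for $(\zeta'-\zeta)/z^{L_j}$ gives
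$$\max_{|z|=r_{j+1}}|\zeta'-\zeta|\ge(r_{j+1}/r_j)^{L_j}\,h_j/3\ge2^{\sqrt q/2}\,h_j/3 .$$
Keep whichever of the two configurations has the larger response on this circle. Then $h_{j+1}\ge2^{\sqrt q/2}h_j/6$.

By Cauchy–Schwarz, $h_{R+1}^2\le q^{R+1}(G+1)$. For large $q$ it follows that
$$G\ge2^{R\sqrt q/2}. \tag{13}$$

### F.2 Part (a)

Fix $q$, let $R=\lfloor k/2\rfloor$, and set $P=\frac1R\sum_{j\in\mathcal I}z^{L_j}/b_j$.

The first statement of (P) is clear. The new system $P'$ has a pole at $\alpha_j$, so $g'(\alpha_j)=0$. By (12), $|P(\alpha_j)|\le2$. Thus $|\zeta'-\zeta|\ge|g|\ge|\zeta|/3$ at $\alpha_j$. So (P) holds, and (13) gives $G\ge2^k$. It remains to show that these systems lie in $\mathcal S(k,C_0k^2)$.

**Unstable order.** Any bounded analytic $F$ equals $F(\alpha)+\frac{\alpha-z}{1-\bar\alpha z}F_1$ with $\|F_1\|_\infty\le2\|F\|_\infty$. Apply this to $z^{L_j}$ at $\alpha_j$, and then to the resulting $F_1$ at $\bar\alpha_j$. We obtain
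$$\frac{z^{L_j}}{b_j}=\frac{\text{a polynomial of degree at most }2}{(\alpha_j-z)(\bar\alpha_j-z)}+F_2,\qquad\|F_2\|_\infty\le4 .$$
Take real parts of the Taylor coefficients, and subtract from both terms their values at $0$. The first term becomes a system with two states, and the second has norm at most $8$. So $P$ has unstable order at most $2R\le k$ at level $8$.

**Stabilizability.** Put $b=\prod_{j\in\mathcal I}b_j$, $\varphi_j=z^{L_j}(b/b_j)^2$ and $\lambda_j=\varphi_j(\alpha_j)$. By (12) and $r_j^{L_j}\ge4^{-\sqrt q}$, the numbers $|\lambda_j|$ are bounded below in terms of $q$ alone. Define
$$Y=-R\sum_{j\in\mathcal I}\frac b{b_j}\cdot\frac{2\,\mathrm{Re}\,\lambda_j-\varphi_j}{|\lambda_j|^2}.$$
Modulo $b_j$, the function $1+bPY$ equals $(1-\varphi_j/\lambda_j)(1-\varphi_j/\bar\lambda_j)$, which is divisible by $b_j$. So $X=(1+bPY)/b$ lies in $H^\infty$.

Since $\|bP\|_\infty\le1$, both $X$ and $Y$ have norm $O(R^2)$. Also $X(0)\neq0$, so $K=Y/X$ is causal. It gives $\Pi=\binom XY[b,-bP]$, of norm $O(k^2)$. ∎

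### F.3 Part (b)

For $j\in\mathcal I$ let
$$U_j=\frac12\begin{pmatrix}1+b_j&1-b_j\\1-b_j&1+b_j\end{pmatrix}\begin{pmatrix}b_j&0\\0&z^{L_j}\end{pmatrix},$$
which is unitary on the circle and has determinant $b_j^2z^{L_j}$. Let $U_j$ be the identity for all other $j\ge1$. Put $\Xi_j=U_j\cdots U_1$, with rows $\theta_j$ and $\theta_j^\perp$. For $j\in\mathcal I$,
$$\theta_j=\tfrac12b_j(1+b_j)\,\theta_{j-1}+\tfrac12z^{L_j}(1-b_j)\,\theta_{j-1}^\perp. \tag{14}$$
Write $\theta_R=[M,-N]$ and set $P=N/M$. By (14), $N(0)=0$ and $M(0)\ne0$. So $P$ is the transfer function of an LDS with at most $\sum_{j\le R}(L_j+4)\le q^{R+1}$ states.

In the disc, $\Xi_j$ is a $2\times2$ contraction. Its least singular value is therefore at least $|\det\Xi_j|$.

**Property (P).** The first statement follows from (14). We have $\theta_{j-1}\zeta=0$, and (14) shows that $\theta_{j-1}^\perp\zeta'$ vanishes at $\alpha_j$. At that point,
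$$|\zeta'-\zeta|\ge|\theta_{j-1}^\perp\zeta|=|\Xi_{j-1}\zeta|\ge|\det\Xi_{j-1}|\,|\zeta| .$$
By (12) and $\sum_{i<j}L_i\le2q^{j-1/2}$, we have $|\det\Xi_{j-1}(\alpha_j)|\ge1-O(q^{-1/2})\ge1/3$.

**Stabilizability.** We bound $|\theta_R|$ from below in the disc. Let $|z|=1-\delta$, and choose $j\ge0$ with $q^{-j-1/2}<\delta\le q^{-j+1/2}$. Put $\varrho=|z|^{L_j}\le\exp(-1)$.

Consider the indices $i>j$ in $\mathcal I$. By (12), the first coefficients in (14) have product at least $1/2$ in modulus. The second coefficients have modulus at most $\varrho^{q^{i-j}}$. Hence
$$|\theta_R(z)|\ge\tfrac12|\theta_j(z)|-2\varrho^q .$$
If $j=0$, then $|\theta_0|=1$ and the right side is at least $1/4$.

If $j\ge1$, then $\varrho\ge4^{-q}$. By (12) and $\delta\sum_{i<j}L_i\le2$, we have $|\det\Xi_{j-1}(z)|\ge1/32$. The first row of $U_j(z)$ has norm at least $\varrho/4$, as one sees by treating $|b_j|\le\frac12$ and $|b_j|>\frac12$ separately. So $|\theta_j(z)|\ge\varrho/128$, and $|\theta_R(z)|\ge4^{-q}/512$.

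The corona theorem (Carleson, 1962) states that for each $c>0$ there is a $\gamma$ with the following property. Any analytic pair with $c\le|(M,N)|\le1$ on the disc admits analytic $X,Y$ with $MX-NY=1$ and $\|(X,Y)\|_\infty\le\gamma$. Taking real parts of the coefficients makes $X$ and $Y$ real.

Since $X(0)=1/M(0)$, the feedback $K=Y/X$ is causal, and it gives $\Pi=\binom XY\theta_R$. So every system in the family lies in $\mathcal S(q^{R+1},\gamma)$, where $\gamma$ depends only on $q$.

For $k\ge q^4$, take $R=\lfloor\log_qk\rfloor-1\ge\frac12\log_qk$. Then (13) gives $G\ge k^{\sqrt q/(4\log_2q)}$. The exponent exceeds $\nu$ once $q$ is large. ∎
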